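# A Short Nearest–Point Proof of the Geometry of Eν–SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

Barbero, Takeda and López showed that, for every regularization norm $\ell_p$ with $1\le p\le\infty$, the Eν–SVM model is a geometrical problem that generalizes the nearest–point problem in reduced convex hulls (RCH–NPP). We prove this theorem in full from Hölder's inequality and one elementary property of the shortest vector of a convex set. No duality, minimax or separation theorem is invoked, and all norms are handled at once. The same property also clarifies their RapMinos algorithm. We show that its finite convergence theorem is false as stated, and give a short proof of a corrected version.

**Keywords:** Eν–SVM, reduced convex hulls, nearest point problem, minimum norm duality, finite termination

## 1. Introduction

Suppose that we are given patterns $X_i\in\mathbb R^n$ with labels $y_i=\pm1$, for $i\in M=\{1,\dots,m\}$, and wish to learn a linear classifier. The ν–SVM of Schölkopf et al. (2000) may return $W=0$ when $\nu$ is small. The Eν–SVM of Pérez-Cruz et al. (2003) avoids this by fixing the norm of $W$. For $1\le p\le\infty$ it reads

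$$
\min_{W,b,\rho,\xi}\ -\nu\rho+\frac1m\sum_{i\in M}\xi_i
\quad\text{s.t.}\quad y_i(W\cdot X_i+b)\ge\rho-\xi_i,\quad \xi_i\ge0,\quad \|W\|_p=1. \tag{1}
$$

Write $M_\pm=\{i:y_i=\pm1\}$, take $\nu$ in its admissible range $0<\nu\le 2\min\{|M_+|,|M_-|\}/m$, and put $\eta=2/(\nu m)$. The reduced convex hulls

$$
\mathcal U_\pm=\Big\{\sum_{i\in M_\pm}\lambda_iX_i:\ \sum_{i\in M_\pm}\lambda_i=1,\ 0\le\lambda_i\le\eta\Big\}
$$

are then nonempty polytopes. Bennett and Bredensteiner (2000) and Crisp and Burges (2000) interpreted SVM training as the problem RCH–NPP,

$$
\min_{X_\pm\in\mathcal U_\pm}\|X_+-X_-\|_q, \tag{2}
$$

where from now on $1/p+1/q=1$. Barbero, Takeda and López (2015), hereafter BTL, studied its extended form ERCH–NPP,

$$
\min_{\|W\|_p=1}f(W),\qquad f(W)=\max_{X\in\mathcal M}W\cdot X,\qquad \mathcal M=\{X_--X_+:X_\pm\in\mathcal U_\pm\}. \tag{3}
$$

Their main theorem (BTL Theorems 6 and 8, with Propositions 1 and 2) says that (1) is equivalent to (3), and that (3) generalizes (2). That is, it solves (2) when the hulls are disjoint, and it stays non–trivial when they intersect.

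The proof of BTL goes through two Lagrangians, strong duality, two rescaling lemmas and the convex conjugate of the norm. For $p=2$, Takeda et al. (2012, Theorem 2.2) give a brief derivation by quoting minimum norm duality (Luenberger, 1969; see also Dax, 2006). That classical result, however, is exactly the identity to be proved. Its usual proof starts from the distance between the sets and produces a hyperplane, by separating $\mathcal M$ from a ball that touches it. This requires the Hahn–Banach theorem or its finite–dimensional counterpart. One may instead quote a minimax theorem, or differentiate the norm and treat $p=1,\infty$ separately.

We argue in the opposite direction, starting from the value of the best hyperplane and producing the nearest points. No hyperplane then has to be constructed, and one line of computation suffices. The ingredients, Euclidean projection and the additivity of support functions, are textbook material (Schneider, 2014). What we offer is the shorter route.

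This work contains the following:

- A self–contained proof of the main theorem of BTL for all $1\le p\le\infty$.
- A short proof that an optimum lies at a non–differentiable point (BTL Theorem 10).
- Counterexamples, for every $p$, to the claim that RapMinos finds a local minimum in finitely many steps (BTL Theorem 20).
- A proof that RapMinos does terminate for $p=2$, at a stationary point, and that a modified method reaches a local minimum for every $p$.

Sections 2 and 3 contain the whole proof of the main theorem. Sections 4 and 5 deal with the remaining results, and Section 6 concludes. The counterexamples are verified in the Appendix.

## 2. Geometry in Eν–SVM

We first eliminate all variables except $W$. Multiplying the objective of (1) by $2/\nu$ and making the invertible substitution $\alpha=\rho-b$, $\beta=-\rho-b$ gives the problem that BTL call ERCH–Margin:

$$
\min_{\|W\|_p=1}\ \min_{\alpha,\beta,\ \xi\ge0}\ \beta-\alpha+\eta\sum_{i\in M}\xi_i
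\quad\text{s.t.}\quad
\begin{cases}W\cdot X_i\ge\alpha-\xi_i,& i\in M_+,\\ W\cdot X_i\le\beta+\xi_i,& i\in M_-.\end{cases} \tag{4}
$$

The next computation is the finite form of the conditional value–at–risk formula (Rockafellar and Uryasev, 2002), with the greedy weights used by Mavroforakis and Theodoridis (2006).

**Proposition 1** *For every $W\in\mathbb R^n$ the inner minimum in (4) equals $f(W)$. Hence (1), (3) and (4) have the same optimal vectors $W$.*

**Proof** Let $t^+=\max\{t,0\}$. With the smallest feasible slacks, the objective is

$$
\Big[\beta+\eta\sum_{i\in M_-}(W\cdot X_i-\beta)^+\Big]+\Big[-\alpha+\eta\sum_{i\in M_+}(\alpha-W\cdot X_i)^+\Big].
$$

Every point $X_-=\sum\lambda_iX_i$ of $\mathcal U_-$ and every $\beta$ satisfy

$$
W\cdot X_-=\beta+\sum_{i\in M_-}\lambda_i(W\cdot X_i-\beta)\le\beta+\eta\sum_{i\in M_-}(W\cdot X_i-\beta)^+ .
$$

To obtain equality, go through the patterns by decreasing margin $W\cdot X_i$, giving each as much weight as possible until the total is 1. Let $\beta$ be the margin of the last pattern that receives weight. Then $\lambda_i=\eta$ for margins above $\beta$ and $\lambda_i=0$ for margins below it, so equality holds.

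The first bracket therefore has minimum $\max_{\mathcal U_-}W\cdot X_-$. The same argument with $(-W,-\alpha)$ in place of $(W,\beta)$ shows that the second has minimum $\max_{\mathcal U_+}(-W\cdot X_+)$. These add up to $f(W)$. ■

## 3. Relationship with RCH–NPP

Let $B_q$ be the closed unit ball of $\ell_q$. We use Hölder's inequality in its sharp form,

$$
\max_{X\in B_q}W\cdot X=\|W\|_p. \tag{5}
$$

We call $W$ a *unit vector* if $\|W\|_p=1$. A *normal* at such a $W$ is a vector $u$ with $\|u\|_q=u\cdot W=1$. For $1<p<\infty$ it is unique, namely $u_k=\operatorname{sign}(W_k)|W_k|^{p-1}$. The word *shortest* will always refer to the Euclidean norm, whatever the value of $p$.

Our only other tool is the familiar optimality test of nearest–point methods (Wolfe, 1976).

**Lemma 2** *If $Y$ is a shortest vector of a convex set $K$, then $X\cdot Y\ge\|Y\|_2^2$ for all $X\in K$.*

**Proof** For $0<t\le1$ we have $\|Y+t(X-Y)\|_2^2\ge\|Y\|_2^2$. Expand, divide by $t$ and let $t\to0$. ■

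**Theorem 3 (ERCH–NPP generalizes RCH–NPP)** *Let $1\le p\le\infty$, let $W^*$ solve (3), put $\mu=f(W^*)$, and let $\delta$ be the optimal value of (2). Then*

$$\delta=\max\{-\mu,0\}.$$

*(a) If the hulls are disjoint, a pair $X_\pm\in\mathcal U_\pm$ solves (2) if and only if $X_+-X_-=-\mu u$ for a normal $u$ at $W^*$. Every such pair attains the maximum defining $f(W^*)$.*

*(b) If the hulls intersect, (2) yields only the vector $X_+-X_-=0$, whereas (3) yields $W^*\ne0$, with $\mu\ge0$.*

**Proof** Both problems have solutions by compactness. Put $r=\max\{-\mu,0\}$. Every $X\in\mathcal M$ satisfies

$$
\mu\ge W^*\cdot X\ge-\|X\|_q, \tag{6}
$$

so $\delta\ge r$. Now let $Y$ be a shortest vector of the compact convex set $K=\mathcal M+rB_q$. Lemma 2, equation (5) and the positive homogeneity of $f$ give, in this order,

$$
-\|Y\|_2^2=\max_{X\in K}\,(-Y)\cdot X=f(-Y)+r\|Y\|_p\ge(\mu+r)\|Y\|_p\ge0 .
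$$

Thus $Y=0$, which means that $\mathcal M$ has a point of $\ell_q$–norm at most $r$. Hence $\delta=r$.

In case (a) we have $\delta>0$, so $\mu=-\delta$. For a nearest pair, both inequalities in (6) are then equalities at $X=X_--X_+$. The first says that the pair attains $f(W^*)$, and the second that $(X_+-X_-)/\delta$ is a normal at $W^*$. Conversely, a pair with difference $\delta u$ is at distance $\delta$. In case (b) we have $\delta=0$, so $\mu\ge0$, while $\|W^*\|_p=1$. ■

This completes the proof of the main theorem. The companion statement for RCH–Margin (BTL Corollary 9) follows at once. That problem is (4) with the norm constraint replaced by the penalty $\frac12\|W\|_2^2$.

**Corollary 4** *For $p=2$, the optimal vector of RCH–Margin is $\delta W^*$.*

**Proof** By Proposition 1 the problem minimizes the strictly convex function $\frac12\|W\|_2^2+f(W)$. Its minimum over $\|W\|_2=t$ is $t^2/2+t\mu$, attained at $tW^*$. The best $t\ge0$ is $\max\{-\mu,0\}=\delta$. ■

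## 4. Structure of the ERCH–NPP

From here on the hulls intersect, so $0\in\mathcal M$ and $f\ge0$. Let

$$F(V)=\{X\in\mathcal M:V\cdot X=f(V)\}$$

be the face of $\mathcal M$ selected by $V$. There are finitely many faces, and $F(cV)=F(V)$ for $c>0$. Vertices outside $F(V)$ cannot become maximizers under a small displacement of $V$. Therefore

$$
f(V+sd)=f(V)+s\max_{X\in F(V)}X\cdot d\qquad\text{for }0\le s\le\sigma(V,d), \tag{7}
$$

where $\sigma(V,d)\in(0,\infty]$ is the first *kink* on the ray, at which the slope strictly increases. In particular, $f$ is not differentiable at $V$ if $F(V)$ has more than one point.

BTL Theorem 10 now comes down to the known observation that a ball growing inside a polytope is first stopped by a facet (Briec, 1997; Mangasarian, 1999).

**Theorem 5** *If $n\ge2$ and $\mathcal M\ne\{0\}$, then $f$ is non–differentiable at some solution of (3).*

**Proof** If $\mathcal M$ lies in a hyperplane, a unit vector $W$ orthogonal to it has $f(W)=0$ and $F(W)=\mathcal M$, and we are done. Otherwise $\mathcal M=\{X:W_j\cdot X\le f(W_j)\text{ for all }j\}$, where the $W_j$ are the unit vectors that select facets. Let $r=\min_jf(W_j)\ge0$. By (5), $rB_q\subseteq\mathcal M$, so $f\ge r$ on the unit sphere. Hence some $W_j$ is optimal, and its face has dimension $n-1\ge1$. ■

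The two hypotheses are implicit in BTL, and without them $f$ is differentiable at every unit vector. As in their proof, the conclusion concerns some solution rather than every solution. Indeed, if $0$ is a vertex of $\mathcal M$, then $f$ vanishes on an open cone.

## 5. The RapMinos Algorithm

### 5.1 Updating Direction and Stepsize

For $u\neq0$, let $N_u$ be the orthogonal projector onto $u^\perp$, and let $\gamma(V,u)$ be the shortest vector of $N_uF(V)$. This is the direction subproblem (24) of BTL.

At a unit vector $W$, RapMinos takes a normal $u$ and computes $\gamma=\gamma(W,u)$. If $\gamma=0$, it stops, and we call $W$ *stationary*. Otherwise it moves along $-\gamma$ to the first kink and rescales the result to unit norm. It starts from the barycenter of the positive class minus that of the negative class, normalized. We work in exact arithmetic with zero stopping tolerance.

**Lemma 6** *Suppose that $\gamma=\gamma(V,u)=N_ug\ne0$, with $g\in F(V)$. Then $\sigma=\sigma(V,-\gamma)$ is finite, and $f$ strictly decreases along the segment from $V$ to $V'=V-\sigma\gamma$. The face $F(V')$ contains $g$ and a point $X'$ with $X'\cdot\gamma<g\cdot\gamma$. Consequently $\|\gamma(V',u)\|_2<\|\gamma\|_2$.*

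**Proof** Since $X\cdot\gamma=N_uX\cdot\gamma$, Lemma 2 shows that the minimum of $X\cdot\gamma$ over $F(V)$ is $\|\gamma\|_2^2$, attained at $g$. By (7),

$$f(V-s\gamma)=f(V)-s\|\gamma\|_2^2=g\cdot(V-s\gamma)\qquad(0\le s\le\sigma).$$

As $f\ge0$, the kink $\sigma$ is finite, and $g\in F(V')$. The slope increases there, so (7) applied at $V'$ provides $X'$. Now $N_uF(V')$ contains both $\gamma$ and $N_uX'$, with $N_uX'\cdot\gamma<\|\gamma\|_2^2$. By Lemma 2, $\gamma$ is not its shortest vector. ■

If $u$ is a normal at $W$, then $\|W-s\gamma\|_p\ge u\cdot(W-s\gamma)=1$, so rescaling preserves the decrease. Thus $-\gamma$ is a descent direction whenever it is nonzero, and every local minimum is stationary. This is the valid part of BTL Theorem 12.

### 5.2 Obstacles to Convergence

The proof of BTL Theorem 20 takes two further steps. It treats stationary points as local minima, and it infers termination from the fact that no point is visited twice. Both steps fail, the second because a face can be revisited at infinitely many different points.

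**Proposition 7** *There are data sets with intersecting hulls on which RapMinos, from its prescribed starting point,*

*(a) stops at a strict local maximum, for every $1\le p<\infty$;*

*(b) never stops, and converges to a non–stationary point, for $p=\infty$.*

The examples are given in Appendix A. They show that BTL Theorem 20 cannot be proved as stated for any $p$.

### 5.3 Full Algorithm and Convergence Analysis

Two changes repair the method. The first is to keep the normal fixed until $\gamma$ vanishes. This brings the method close to the successive linearizations of Pérez-Cruz et al. (2003) and Takeda et al. (2012, Algorithm 5.1).

The second is to examine a stationary point before accepting it, in the manner of the edge tests of concave minimization (Horst and Tuy, 1996). For a unit vector $W$, consider the polytope

$$D(W)=\{d:\ \|d\|_\infty\le1,\ X\cdot d\le0\text{ for all }X\in F(W)\}.$$

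An *escape direction* is a vertex $d$ of $D(W)$ such that $\|W+sd\|_p>1$ for all $s>0$. For $1<p<\infty$ this means that $d\ne0$ and $u\cdot d\ge0$, with $u$ the normal at $W$. For $p=1,\infty$ it means that the piecewise linear function $s\mapsto\|W+sd\|_p$ starts with positive slope. The search is therefore finite.

**Lemma 8** *Let $W$ be a unit vector with $f(W)>0$. If $d$ is an escape direction and $V=W+\min\{1,\sigma(W,d)\}\,d$, then $f(V/\|V\|_p)<f(W)$. If there is no escape direction, $W$ is a local minimum of (3).*

**Proof** The first claim holds because $f(V)\le f(W)$ by (7), while $\|V\|_p>1$.

If no vertex escapes, convexity gives a single $s>0$ such that $W+sD(W)$ lies in the unit $\ell_p$–ball. Let $W'$ be a unit vector near $W$, and put $c=f(W)/f(W')$, which is near 1. For $X\in F(W)$ we have $X\cdot(cW'-W)\le cf(W')-f(W)=0$. Hence $cW'-W\in sD(W)$ once $W'$ is close enough to $W$. Then $c=\|cW'\|_p\le1$, that is, $f(W')\ge f(W)$. ■

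**Algorithm 1** (modified RapMinos). Starting from any unit vector $W$, repeat the following round.

1. If $f(W)=0$, return $W$. Otherwise choose a normal $u$ at $W$ and set $V=W$.
2. While $\gamma=\gamma(V,u)\ne0$, replace $V$ by $V-\sigma(V,-\gamma)\gamma$.
3. If step 2 made no move, look for an escape direction. If there is none, return $W$. Otherwise take $V$ as in Lemma 8.
4. Replace $W$ by $V/\|V\|_p$.

**Theorem 9** *Suppose that the hulls intersect, and start from any unit vector.*

*(a) For $p=2$, the unmodified RapMinos reaches a stationary point in finitely many steps.*

*(b) For every $1\le p\le\infty$, Algorithm 1 returns a local minimum of (3) in finitely many steps.*

**Proof** (a) Here $u=W$, and each $X\in F(W)$ has the orthogonal decomposition $X=N_uX+f(W)W$. So the point $g$ of Lemma 6 is the shortest vector of $F(W)$. The next face contains $g$ and $X'$, and

$$(X'-g)\cdot g=(X'-g)\cdot\gamma+f(W)\,(X'-g)\cdot W<0,$$

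since the first term is negative and the second is not positive. By Lemma 2, that face contains a vector strictly shorter than $g$. Hence no face occurs twice.

(b) For fixed $u$, the vector $\gamma(V,u)$ depends only on the face $F(V)$. Its length strictly decreases by Lemma 6, so step 2 is always finite.

To count the rounds, put $\varphi(W)=\min_{X\in F(W)}\|X\|_q$. This function takes finitely many values, and $f\le\varphi$ on unit vectors by (5). When step 2 ends, $u\cdot V=1$ and $F(V)$ contains a multiple of $u$. Taking the product with $V$ shows that this multiple is $f(V)u$, so $\varphi(V)\le f(V)$.

Consider a round leading from $W$ to $W'$. If step 2 moved, then

$$f(W')\le\varphi(W')\le f(V)<f(W).$$

If it did not, then $\varphi(W)=f(W)$, and $f(W')<f(W)$ by Lemma 8. In either case $f$ strictly decreases, and the interval $[f(W'),f(W)]$ contains a value of $\varphi$. Each value lies in at most two of these intervals, so there are finitely many rounds.

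The point returned either has $f=0$ and is a global minimum, or is a local minimum by Lemma 8. ■

**Remark 10** BTL locate kinks through ties between margins (their formula 29), and this rule may also halt at a tie preceding the first kink. This does not happen for $\eta=1$, the value used in Proposition 7, and it does not affect Theorem 9. At such a halt the face is contained in the previous one and still contains $g$. The motion therefore continues along the same segment, or along its radial image in case (a). On that path each pair of margins crosses at most once.

## 6. Conclusions and Further Work

The geometric interpretation of Eν–SVM follows, for all $\ell_p$–norms together, from sorting the margins and examining the shortest vector of $\mathcal M+rB_q$. The same inequality on shortest vectors gives a correct finiteness argument for Euclidean RapMinos and for its modification in every norm.

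We have not decided whether the unmodified method always reaches a stationary point in finitely many steps when $p\notin\{2,\infty\}$. We also make no claim about the efficiency of Algorithm 1, whose escape test may examine many vertices.

## Appendix A. Proof for Proposition 7 (Failure of RapMinos)

In both examples $\eta=1$, the two classes have the same size, and all positive patterns lie at the origin. Thus $\mathcal M$ is the convex hull of the negative patterns, and the starting vector $W^0$ points opposite to their barycenter.

(a) Take the negative patterns $(1,0)$, $(-2,1)$ and $(-2,-1)$. Their triangle has the origin in its interior, and $W^0=(1,0)$. Then $F(W^0)=\{(1,0)\}$ and $u=(1,0)$, which is also the normal that BTL select for $p=1$. So $\gamma=0$ and the method stops. Near $W^0$ we have $f(W)=W_1$, and for $p<\infty$ every other unit vector has $W_1<1$.

(b) Take the negative patterns

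$$
\begin{gathered}
X_1=(-1,-1,4),\qquad X_2=(39,-39,1),\qquad X_3=(-39,39,1),\\
X_4=(1,1,-6),\qquad X_5=(-41,-40,-40).
\end{gathered}
$$

The first four form a tetrahedron with centroid $0$. So the hulls intersect, and $W^0$ is a positive multiple of $(41,40,40)$. Faces and normals depend only on the ray of an iterate, and stepsizes scale with the iterate, so we may omit the rescalings. For $0<\tau\le1$ let

$$V(\tau)=(42-\tau,\ 42-2\tau,\ 28+12\tau),$$

so that the run starts at $V(1)$. The first coordinate of $V(\tau)$ is strictly the largest, and the only normal is $u=(1,0,0)$.

The margins of $X_1,X_2,X_3$ are $28+51\tau$, $28+51\tau$ and $28-27\tau$, and those of $X_4,X_5$ are negative. Hence $N_uF(V(\tau))$ is the segment from $(0,-1,4)$ to $(0,-39,1)$. Its shortest vector is $\gamma=(0,-1,4)$, because $\gamma\cdot(0,-39,1)=43>17=\|\gamma\|_2^2$.

Along $-\gamma$ the first three margins have slopes $-17$, $-43$ and $35$. The first kink is therefore at $s=78\tau/52=3\tau/2$, and the last two margins stay negative up to that point. The new iterate is

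$$(42-\tau,\ 42-\tau/2,\ 28+6\tau),$$

which is $V(\tau/2)$ with its first two coordinates exchanged.

This exchange fixes $X_1$ and $X_4$ and swaps $X_2$ with $X_3$, while $X_5$ has negative margin throughout the positive orthant. The computation thus repeats forever, with $\tau$ halved and $\|\gamma\|_\infty=4$ at every step.

The normalized iterates converge to $(1,1,2/3)$, whose face is the triangle $X_1X_2X_3$. Every point of that triangle has third coordinate at least 1, whereas every normal at the limit has third coordinate 0. So the limit is not stationary. ■
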